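# How Many Students Must Lose to Fix Deferred Acceptance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega, Ziegler, Arribillaga and Zhao show that a mechanism leaving no student worse off than Deferred Acceptance can be far from optimal in maximum rank and in total rank. We determine how much of this conclusion survives when a fraction $h$ of the students may be harmed. All bounds are worst-case ratios to the optimum in problems with $n$ schools.

With unrestricted quotas, the best ratio for the maximum rank remains $n/2$ for every $h<1/2$, and we find its exact value for every $h$. The best ratio for the total rank is $\big(1+3h-2\sqrt{2h(1+h)}\big)n+O(\sqrt n)$. At $h=0$ it is $n-2\sqrt n+O(1)$, so the previously stated bound of $n/2$, though valid for unit quotas, fails in general. With $n$ students and unit quotas, a bounded ratio for the total rank is attainable if and only if all but $O(\sqrt n)$ students may be harmed.

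**Keywords.** School choice, inequality, rank-efficiency, Pareto improvements.

**JEL classification.** C78, D47.

## 1. Introduction

Proposals to replace the Deferred Acceptance (DA) mechanism usually promise that no student will lose from the reform. Ortega, Ziegler, Arribillaga and Zhao (2025), henceforth OZAZ, show that this promise is expensive. With $n$ schools, any mechanism that keeps it can have a maximum rank, and a total rank, $n/2$ times the optimum.

Their example, however, is repaired by moving a single student from his first choice to his second. It leaves open the possibility that the difficulty comes only from insisting on unanimity, and that a district willing to accept a few losers could avoid it. We show that this is not so, and we compute how many losers are needed.

**A Motivating Example.** Table 1 has six students and six single-seat schools. Every school orders the students by index.

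*Table 1. Preferences, with the DA allocation in bold.*

| $i_1$ | $i_2$ | $i_3$ | $i_4$ | $i_5$ | $i_6$ |
|---|---|---|---|---|---|
| $\mathbf{s_1}$ | $\mathbf{s_2}$ | $\mathbf{s_3}$ | $\mathbf{s_4}$ | $\mathbf{s_5}$ | $s_1$ |
| $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ | $s_2$ |
| $s_3$ | $s_1$ | $s_1$ | $s_1$ | $s_1$ | $s_3$ |
| $s_4$ | $s_4$ | $s_2$ | $s_2$ | $s_2$ | $s_4$ |
| $s_5$ | $s_5$ | $s_5$ | $s_3$ | $s_3$ | $s_5$ |
| $s_6$ | $s_6$ | $s_6$ | $s_6$ | $s_4$ | $\mathbf{s_6}$ |

DA has maximum rank 6, although everyone could have one of his top two schools. To avoid rank 6, school $s_6$ must go to $i_5$. To avoid rank 5 as well, $s_5$ must then go to $i_4$, and so on. Each unit of improvement in the maximum rank creates another loser.

**The Price of Protecting Students.** Call a student *harmed* if he is worse off than under DA, and allow a mechanism to harm a fraction $h$ of the students. We obtain the following worst-case bounds.

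1. *Inequality.* With unrestricted quotas, the ratio $n/2$ cannot be improved at all while a strict majority is left unharmed. With equal quotas, the best ratio is $\frac12\max\{2,\lceil(1-h)n\rceil\}$. Theorem 1 gives the exact value for every $h$ and every integer bound on the ratio between quotas.

2. *Rank-inefficiency.* With unrestricted quotas, the best ratio is $g(h)n+O(\sqrt n)$, where $g(h)=1+3h-2\sqrt{2h(1+h)}$ (Theorem 2). At $h=0$ we find its exact value, which is $n-2\sqrt n+O(1)$ and exceeds $n/2$ for every $n\ge5$ (Proposition 1).

3. *Unit quotas.* With $n$ students and $n$ single-seat schools, promising that at least $u$ students are unharmed yields rank-inefficiency $\Theta(1+u^2/n)$ (Theorem 3). This holds even though the mechanism may choose which $u$ students to protect.

We also count, in markets without vacant seats, how many advantaged students must be harmed to reach any given school composition (Proposition 2).

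## 2. Related Literature

**Stable-Dominating Mechanisms.** Mechanisms that harm nobody relative to DA are studied by Kesten (2010), Tang and Yu (2014), and Alva and Manjunath (2019). Within this class, Doğan and Ehlers (2021) minimize instability and Knipe and Ortega (2025) maximize the number of students who gain. We leave the class and count the students who lose. Ekici and Yenmez (2026) weaken the protection of an initial allocation in a different, axiomatic way.

**Rank-Efficiency and Inequality.** Our benchmarks are the rank-minimizing matching (Featherstone, 2020) and the Rawlsian matching (Afacan and Dur, 2024). Ortega and Klein (2023) compare DA with rank minimization in random markets, and Galichon, Ghelfi and Henry (2023) show that stable matchings can be very unequal.

The closest work is OZAZ, whose two ratios we adopt. Their Proposition 1 states that both equal $n/2$ for Pareto-efficient mechanisms that harm nobody. Its upper bound on rank-inefficiency sums ranks over $n$ students. This is valid for unit quotas, but not for the arbitrary quotas that their definition allows. All our comparisons are with the arXiv version of June 2025; we have not compared the January 2026 revision.

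**Techniques.** Our lower bounds on total rank use school prices, as in the duality theory of the assignment problem (Shapley and Shubik, 1971). Our upper bounds on total rank interpolate between two matchings along part of an alternating cycle. Berger, Bonifaci, Grandoni and Schäfer (2011) use this idea for budgeted matching. The rotation problems of Section 4.2 generalize the example of OZAZ.

**Our Contribution.** To our knowledge, earlier worst-case bounds of this kind concern only $h=0$. We correct the bound at that endpoint and determine the trade-off for all $h$.

## 3. Model

A school choice problem (Abdulkadiroğlu and Sönmez, 2003) has $m$ students and $n\ge2$ schools. School $s$ has a quota $q_s\ge1$ and a strict priority order, and $\sum_s q_s\ge m$. An outside option, if present, is one of the $n$ schools and has quota $m$. Student $i$ ranks all schools strictly, and $\mathrm{rk}_i(s)\in\{1,\dots,n\}$ is the position of $s$ in his list.

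A *matching* $\nu$ assigns each student $i$ a school $\nu_i$, respecting quotas. Student $i$ *desires* $s$ if he prefers it to $\nu_i$. A matching is *stable* if every school that a student desires is filled with students of higher priority. Student-proposing DA yields a stable matching, written $\mathrm{DA}$, which every student weakly prefers to every other stable matching (Gale and Shapley, 1962).

School $s$ *harms* $i$ if $\mathrm{rk}_i(s)>\mathrm{rk}_i(\mathrm{DA}_i)$, and a matching harms $i$ if his assigned school does. For $h\in[0,1]$, a mechanism is *$h$-dominating* if it harms at most $hm$ students in every problem. The $0$-dominating mechanisms are those that OZAZ call *stable-dominating*.

Let $C(\nu)=\sum_i\mathrm{rk}_i(\nu_i)$ and $r(\nu)=\max_i\mathrm{rk}_i(\nu_i)$, and let $C^*$ and $r^*$ be their minima over all matchings. For $\kappa\in\{1,2,\dots\}\cup\{\infty\}$, the *Rawlsian inequality* and the *rank-inefficiency* of a mechanism $M$ are

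$$
\mathrm{Rw}(M;n,\kappa)=\sup_P\frac{r(M(P))}{r^*},\qquad
\mathrm{RkI}(M;n,\kappa)=\sup_P\frac{C(M(P))}{C^*}.
$$

The suprema run over problems with $n$ schools, any number of students, and $q_{\max}\le\kappa q_{\min}$. The definitions of OZAZ correspond to $\kappa=\infty$.

We write $\mathrm{Rw}^*(n,h,\kappa)$ and $\mathrm{RkI}^*(n,h,\kappa)$ for the infima over $h$-dominating mechanisms. No incentive constraint is imposed. Requiring Pareto-efficiency would not change the infima, since a Pareto improvement raises no rank.

### 3.1 Preliminary Results

The three lemmas below are standard, and we prove them in the form we need.

**Lemma 1.** *In a Pareto-efficient matching, every desired school is full. The schools can be numbered, full schools first, so that each student desires only schools numbered below his own. In particular, a student at school number $t$ has rank at most $t$.*

*Proof.* A desired vacancy would allow a Pareto improvement. Draw an arc from $s$ to $s'$ when a student at $s$ desires $s'$. A cycle would also allow a Pareto improvement, so the digraph is acyclic. Sort the full schools topologically and place the others after them. ∎

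**Lemma 2.** *Suppose $m=\sum_sq_s$, and let $f_i$ be the first choice of $i$. Suppose that prices $p(s)$ and a number $\lambda\ge0$ satisfy*

$$
\mathrm{rk}_i(s)+p(s)+\lambda\,\mathbf 1[s\text{ harms }i]\ \ge\ p(f_i)\qquad\text{for all }i,s. \tag{1}
$$

*Then every matching $\nu$ that harms at most $H$ students has*

$$
C(\nu)\ge\sum_i\big(p(f_i)-p(\mathrm{DA}_i)\big)-\lambda H.
$$

*Proof.* Sum (1) over students with $s=\nu_i$. Both $\nu$ and DA fill every seat, so $\sum_ip(\nu_i)=\sum_ip(\mathrm{DA}_i)$. ∎

All our constructions are *ladders*, defined as follows.

- The schools have a standard order, and the students are partitioned into *cohorts*, one of size $q_s$ for each school $s$.
- School $s$ gives its cohort priority over all later cohorts.
- Each student's list has a *head* of one or two schools, followed by the remaining schools in standard order. Thus a school outside the head has rank at least its standard position.
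- Members of the cohort of $s$ prefer only earlier schools to $s$.

The priority condition can be met under any given priority profile, by selecting the cohorts one school at a time.

**Lemma 3.** *In a ladder, DA assigns each cohort to its own school, and every other matching harms someone.*

*Proof.* Let $\mu$ assign each cohort to its own school. It is stable. In a matching that all students weakly prefer to $\mu$, the first cohort must fill the first school, then the second cohort must fill the second, and so on. Hence $\mu$ is the only such matching, and $\mathrm{DA}=\mu$. ∎

## 4. Results

### 4.1 Rawlsian Inequality

For $2\le L\le n$, define

$$
c_L=(n-L)\min\{1,\kappa/L\}.
$$

This quantity decreases in $L$ and vanishes at $L=n$.

**Theorem 1.** *Let $L$ be the least integer in $\{2,\dots,n\}$ with $(1-h)c_L\le h$. Then $\mathrm{Rw}^*(n,h,\kappa)=L/2$. In particular, for $h<1$,*

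$$
\mathrm{Rw}^*(n,h,\infty)=\tfrac12\max\Big\{2,\ n-\Big\lfloor\frac h{1-h}\Big\rfloor\Big\},\qquad
\mathrm{Rw}^*(n,h,1)=\tfrac12\max\big\{2,\lceil(1-h)n\rceil\big\}.
$$

The upper bound rests on a statement about individual problems.

**Lemma 4.** *Suppose $q_{\max}\le\kappa q_{\min}$, and let $L$ be an integer with $\max\{2,r^*\}\le L\le n$. There is a matching with maximum rank at most $L$ in which the number of harmed students is at most $c_L$ times the number of unharmed students.*

*Proof.* Among matchings with maximum rank at most $L$, choose $\nu$ to harm the fewest students. We may assume it harms someone.

Form a digraph on the schools. For each student $i$ and each school $s$ with $\mathrm{rk}_i(s)\le\min\{L,\mathrm{rk}_i(\mathrm{DA}_i)\}$, draw an arc $\nu_i\to s$ labelled $i$. If $i$ is harmed, then $\mathrm{rk}_i(\mathrm{DA}_i)<\mathrm{rk}_i(\nu_i)\le L$, so the arc $\nu_i\to\mathrm{DA}_i$ is present. Call this arc *red*, and let $T_i$ be the set of schools reachable from $\mathrm{DA}_i$, including $\mathrm{DA}_i$ itself.

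*Step 1: for every harmed $i$, we have $\nu_i\notin T_i$, and all schools in $T_i$ are full under $\nu$.* Otherwise the red arc of $i$ lies on a simple cycle, or on a simple path ending at a school with a vacancy. Move the students labelling that cycle or path along their arcs. The result is a matching in which each mover is unharmed and has rank at most $L$. Since $i$ is a mover, this contradicts the choice of $\nu$.

*Step 2: for every harmed $i$, we have $|T_i|\ge L$.* If some student $j$ with $\nu_j\in T_i$ has $\mathrm{rk}_j(\mathrm{DA}_j)\ge L$, then his $L$ best schools lie in $T_i$. Suppose there is no such student. Then every $j$ with $\nu_j\in T_i$ also has $\mathrm{DA}_j\in T_i$. By Step 1, these students are as numerous as the seats in $T_i$, and $i$ is not among them. Yet $\mathrm{DA}_i\in T_i$, so DA exceeds the capacity of $T_i$, a contradiction.

*Step 3: the ratio of harmed to unharmed students is at most $n-L$.* Consider a walk of $k$ consecutive red arcs, the last labelled $i$. By Step 1 no red arc lies on a cycle, so the $k$ tails are distinct and lie outside $T_i$. Step 2 gives $k\le n-L$.

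The DA school of every harmed student is full under $\nu$. Hence there is an injective map $\sigma$ from harmed students to students with $\nu_{\sigma(i)}=\mathrm{DA}_i$. The red arcs of $i,\sigma(i),\sigma^2(i),\dots$ are consecutive for as long as these students are harmed. The sequence therefore reaches an unharmed student within $n-L$ steps. By injectivity, at most one harmed student reaches a given unharmed student in a given number of steps.

*Step 4: the same ratio is at most $\kappa(n-L)/L$.* Choose a harmed $i$ with $|T_i|$ smallest. No harmed $j$ has $\nu_j\in T_i$, since that would give $T_j\subseteq T_i\setminus\{\nu_j\}$. Thus $T_i$ is filled with unharmed students. At least $Lq_{\min}$ students are unharmed, and at most $(n-L)q_{\max}$ are harmed. ∎

*Proof of Theorem 1.* We begin with the upper bound. If $r^*=1$, DA gives everyone his first choice. Otherwise apply Lemma 4 with $L'=\max\{L,r^*\}$. Since $c_{L'}\le c_L$, the fraction harmed is at most $c_L/(1+c_L)\le h$. The ratio is at most $L'/r^*\le L/2$.

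The lower bound is trivial if $L=2$. Otherwise let $K=L-1$ and $d=\min\{\kappa,K\}$. Build a ladder in which $s_1,\dots,s_K$ have one seat each and $s_{K+1},\dots,s_n$ have $d$ seats each. The heads are as follows.

| Students | Head |
|---|---|
| cohort of $s_t$, for $t\le d$ | $s_t,\ s_{K+1}$ |
| cohort of $s_t$, for $d<t\le K$ | $s_t$ |
| cohort of $s_t$, for $K<t<n$ | $s_t,\ s_{t+1}$ |
| $j$-th member of the cohort of $s_n$ | $s_j$ |

Assigning each student the last school in his head is feasible, so $r^*\le2$.

Consider a matching with maximum rank at most $K$. It fills every seat, and it gives a school $s_e$ with $e>K$ only to students who have $s_e$ in their head. So $s_n$ is filled by the $d$ students who list it second. If $n-1>K$, these students are the cohort of $s_{n-1}$, so $s_{n-1}$ is also filled by the $d$ students who list it second. The argument continues down to $s_{K+1}$.

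All these $(n-K)d$ students are harmed, and only $K$ students remain. As $(n-K)d/K=c_K$, the fraction harmed is at least $c_K/(1+c_K)$. This exceeds $h$ by the minimality of $L$. Every $h$-dominating mechanism therefore has maximum rank at least $L$ on this problem. ∎

With unrestricted quotas and $k\le n-2$, lowering the ratio from $n/2$ to $(n-k)/2$ thus requires permission to harm a fraction $k/(k+1)$ of the students.

### 4.2 Rank-Inefficiency

**Rotation Problems.** Fix integers $R\ge0$ and $a,b,Q\ge1$, and let $N=a+b$. The *rotation problem* $(R,a,b,Q)$ is a ladder with $n=R+N$ schools. First come $R$ *small* schools with one seat each, and then $s_1,\dots,s_N$ with $Q$ seats each. The heads are as follows.

- The cohort of a small school has that school as its head.
- For $t\le b$, the cohort of $s_t$ has head $s_t,s_{t+a}$.
- For $t>b$, the cohort of $s_t$ has head $s_{t-b}$. Its DA rank is $R+t$.

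Assigning each student the last school in his head shows that

$$
C^*\le R+Q(N+b). \tag{2}
$$

The example of OZAZ is the case $R=0$ and $b=Q=1$.

**Lemma 5.** *In a rotation problem, every matching $\nu$ that harms at most $H$ students has*

$$
C(\nu)\ge a\,(1+R/b)\,(Qb-H).
$$

*Proof.* Let $\gamma=1+R/b$. Give the small schools price $0$, and set $p(s_t)=-\gamma t$ and $\lambda=\gamma a$. We verify (1), noting that $p(f_i)\le0$.

The inequality is immediate if $s$ is small or $s=f_i$. If $s$ is the second school in the head of $i$, then it harms $i$ and $p(s)+\lambda=p(f_i)$. In every other case $s=s_e$ lies outside the head, so

$$
\mathrm{rk}_i(s_e)+p(s_e)\ge R+e-\gamma e=-\frac Rb(e-b).
$$

If $s_e$ harms $i$, adding $\lambda$ makes this nonnegative, because $e-b\le a$. If it does not, then $i$ belongs to the cohort of some $s_t$ with $t>b$ and $t\ge e$. The displayed quantity is then at least $-\gamma(t-b)=p(f_i)$.

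Finally, $p(f_i)-p(\mathrm{DA}_i)$ equals $\gamma b$ for $Qa$ students and zero for the others. Lemma 2 completes the proof. ∎

**Blocks.** For the upper bounds, let $\mu$ be Pareto-efficient and let $\nu^*$ minimize total rank. Call a student a *winner* if he strictly prefers $\nu^*$, and a *loser* if he strictly prefers $\mu$.

Place the students in individual seats under both matchings, using the same seat for anyone whose school does not change. The *successor* of a winner or loser $i$ is the student, if any, whose $\mu$-seat is the $\nu^*$-seat of $i$. This relation partitions the winners and losers into disjoint cycles and paths, which we call *components*.

Every cycle contains a loser, because $\mu$ is Pareto-efficient. Every path ends with a loser, because its last student takes a seat that is vacant under $\mu$. Cutting each component after every loser therefore divides it into *blocks*. A block consists of zero or more consecutive winners followed by exactly one loser.

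We first settle the case in which nobody may be harmed. Write $W(w)=\sum_{j=0}^{w-1}(n-j)$.

**Proposition 1.** *Let $M$ be Pareto-efficient and stable-dominating.*

*(a) With unrestricted quotas,*

$$
\mathrm{RkI}(M;n,\infty)=\rho_n:=\max_{1\le w\le n-1}\frac{W(w)+1}{w+2}=n-2\sqrt n+O(1).
$$

*Moreover, $\rho_n>n/2$ for every $n\ge5$.*

*(b) For fixed finite $\kappa$, as $n\to\infty$,*

$$
\mathrm{RkI}(M;n,\kappa)=\frac{\sqrt\kappa}{1+\sqrt\kappa}\,n+O(1).
$$

*Proof.* (a) In the rotation problem $(n-w-1,w,1,Q)$, the mechanism selects DA by Lemma 3. Its total rank is $R+Q(W(w)+1)$, whereas $C^*\le R+Q(w+2)$. Letting $Q\to\infty$ gives the lower bound.

For the upper bound, take $\mu=M(P)$ and number the schools as in Lemma 1. Each winner desires the $\mu$-school of his successor, so school numbers strictly decrease along a block. A block thus has $w\le n-1$ winners, whose $\mu$-ranks sum to at most $W(w)$. If its loser has $\mu$-rank $j$, the block has total rank at least $w+j+1$ under $\nu^*$. Under $\mu$ it has total rank at most

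$$
W(w)+j\le\rho_n(w+2)+(j-1)\le\rho_n(w+j+1).
$$

Here we used $\rho_n\ge1$, which also covers the case $w=0$. Students outside the blocks have the same rank in both matchings, so $C(\mu)\le\rho_nC^*$.

With $k=w+2$, the fraction defining $\rho_n$ equals

$$
n+\frac52-\frac k2-\frac{2(n+1)}k.
$$

This function is strictly concave and is maximized at $k=2\sqrt{n+1}$, which gives the asymptotic formula. It equals $n/2$ at both $k=4$ and $k=n+1$, so it exceeds $n/2$ at $k=5$ whenever $n\ge5$.

(b) Let $\theta=n\sqrt\kappa/(1+\sqrt\kappa)$, so that $\kappa(n-\theta)^2=\theta^2$. We claim that the average rank under $\mu=M(P)$ is at most $\theta+1$. This is clear from Lemma 1 if at most $\theta$ schools are full. Otherwise the first $\lfloor\theta\rfloor+1$ schools in its numbering are full, and

$$
\sum_i\big(\mathrm{rk}_i(\mu_i)-1-\theta\big)
\le q_{\min}\Big[\kappa\sum_{\theta<j\le n-1}(j-\theta)-\sum_{0\le j\le\theta}(\theta-j)\Big]
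\le q_{\min}\frac{\kappa(n-\theta)^2-\theta^2}2=0.
$$

Since $C^*\ge m$, the ratio is at most $\theta+1$.

Conversely, let $n$ be large and $k=\lfloor\theta\rfloor$. Take a ladder in which $s_1,\dots,s_k$ have one seat each and the other schools have $\kappa$ seats each. The cohort of $s_1$ has head $s_1,s_k$, and that of $s_{k+1}$ has head $s_{k+1},s_n$. The cohort of every other school $s_t$ has head $s_{t-1}$ and DA rank $t$. Then

$$
C(\mathrm{DA})=\frac{\theta^2+\kappa(n^2-\theta^2)}2+O(n)=\theta\big(\theta+\kappa(n-\theta)\big)+O(n).
$$

Giving each student the last school in his head shows that $C^*\le m+1+\kappa=\theta+\kappa(n-\theta)+O(1)$. The ratio is at least $\theta-O(1)$. ∎

Five schools and seventeen students already violate the bound $n/2$. In the rotation problem $(1,3,1,4)$, DA has total rank $1+4(1+3+4+5)=53$, while $C^*\le21$. Extreme quotas are not needed in large markets either: if quotas differ by a factor of at most four, the worst-case ratio is about $2n/3$.

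We now allow harm.

**Lemma 6.** *Let $\mu$ be a Pareto-efficient matching that harms nobody. Let $\ell$ be the number of losers, and let $G$ be the sum of $\mathrm{rk}_i(\mu_i)-\mathrm{rk}_i(\nu_i^*)$ over the winners. Then $\nu^*$ harms at most $\ell$ students. For every integer $0\le H<\ell$, some matching $\nu$ harms at most $H$ students and satisfies*

$$
\frac{C(\nu)}{C^*}\le3+\Big(1-\frac H\ell\Big)\frac G{m+\ell}. \tag{3}
$$

*Proof.* Anyone harmed by $\nu^*$ is a loser, which proves the first claim.

Arrange the $\ell$ blocks around a circle, keeping the blocks of each component together and in order. Select an interval of $H$ consecutive blocks, with a uniformly random starting point. Tentatively give the selected students their $\nu^*$-seats and everyone else their $\mu$-seats.

A seat is claimed twice only when a selected student has an unselected successor. Such a student is last in his block, so he is a loser. At most two components are partly selected. In each of them the selected blocks are cyclically consecutive, so each contains at most one such student.

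Remove these students, of whom there are at most two, and let each in turn take his best school with a free seat. At most $m-1$ schools are full when he chooses, so his rank is at most $m$.

Only the $H$ selected losers can be harmed in the resulting matching. Unselected losers have lower ranks than under $\nu^*$, and each winner is unselected with probability $1-H/\ell$. Some interval therefore gives

$$
C(\nu)\le C^*+(1-H/\ell)G+2m.
$$

Every loser has rank at least two under $\nu^*$, so $C^*\ge m+\ell$. Dividing by $C^*$ gives (3). ∎

**Theorem 2.** *Let $g(h)=1+3h-2\sqrt{2h(1+h)}$. For every $n\ge2$ and $h\in[0,1]$,*

$$
g(h)\,n-5\sqrt n\ \le\ \mathrm{RkI}^*(n,h,\infty)\ \le\ g(h)\,n+5\sqrt n+3.
$$

*Proof.* For $x\in[h,1]$, define

$$
\varphi_h(x)=\Big(1-\frac hx\Big)\frac{1-x}{1+x}=\frac{2+2h}{1+x}-\frac hx-1,
$$

reading $h/x$ as zero when $h=0$. This function is nonnegative, vanishes at $x=1$, and has derivative at least $-4$. Differentiation shows that its maximum is $g(h)$, attained at

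$$
x^*=\frac{\sqrt h}{\sqrt{2+2h}-\sqrt h}\in[h,1].
$$

*Upper bound.* Fix a problem, and let $H=\lfloor hm\rfloor$ and $h'=H/m$. Let $\mu$ be a Pareto-efficient matching that weakly dominates DA. If $\ell\le H$, select $\nu^*$.

Otherwise apply Lemma 6. By Lemma 1, all ranks under $\mu$ are at most $\min\{m,n\}$, so $G\le(m-\ell)\min\{m,n\}$. The ratio in (3) is therefore at most

$$
3+\min\{m,n\}\,\varphi_{h'}(\ell/m)\le3+\min\{m,n\}\,g(h').
$$

Since $0\le h-h'<1/m$,

$$
g(h')-g(h)\le2\sqrt{2(h-h')(1+h+h')}\le\frac5{\sqrt m}.
$$

The bound follows from $\min\{m,n\}\le\sqrt{mn}$.

*Lower bound.* Let $N=\lceil\sqrt n\rceil$ and $b=\lfloor x^*N\rfloor+1$. If $b\ge N$, then $x^*\ge1-1/N$. Hence $g(h)\le4/N$, and the claim is trivial.

Otherwise take the rotation problem with $R=n-N$ and $a=N-b$. It has $R+QN$ students. By Lemma 5 and (2), every $h$-dominating mechanism has ratio at least

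$$
\frac{a(1+R/b)\big(Qb-h(R+QN)\big)}{R+Q(N+b)}.
$$

As $Q\to\infty$, this tends to $(R+b)\varphi_h(b/N)$. Because $x^*<b/N\le x^*+1/N$, the limit is at least

$$
(n-N)\big(g(h)-4/N\big)\ge g(h)n-5\sqrt n. \qquad ∎
$$

*Table 2. The leading coefficient of rank-inefficiency with unrestricted quotas.*

| $h$ | 0 | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|---|
| $g(h)$ | 1 | 0.746 | 0.502 | 0.362 | 0.169 | 0.051 |

For large $n$, a mechanism must be allowed to harm about five percent of the students merely to reach the ratio $n/2$. The ratio remains linear in $n$ for every fixed $h<1$.

### 4.3 Unit Quotas

Linear rank-inefficiency does not depend on unequal schools. Let $U(n,H)$ be the best worst-case ratio for total rank when there are $n$ students, $n$ single-seat schools, and at most $H$ students may be harmed.

**Theorem 3.** *For integers $0\le H\le n$, with $u=n-H$,*

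$$
\max\Big\{\frac{u^2}{8n},\ \frac{n-1}2-\sqrt{nH}\Big\}\ \le\ U(n,H)\ \le\ \frac{(\sqrt n-\sqrt H)^2}2+3.
$$

*Proof.* For the upper bound, take $\mu$ as in Lemma 6. We may assume $\ell>H$. There are at most $n-\ell$ winners, and they occupy distinct schools under $\mu$. Lemma 1 gives

$$
G\le\sum_{t=\ell+1}^n(t-1)\le\frac{n^2-\ell^2}2.
$$

By (3), the ratio is at most $3+\frac12(n+H-\ell-nH/\ell)$. The bound follows from $\ell+nH/\ell\ge2\sqrt{nH}$.

Both lower bounds use rotation problems with $R=0$ and $Q=1$. The first is trivial if $u^2\le8n$. Otherwise take $a=\lfloor u/2\rfloor$ and $b=n-a$. Lemma 5 gives total rank at least $a(u-a)\ge(u^2-1)/4$, and (2) gives $C^*\le2n-1$. The quotient is at least $u^2/(8n)$, because $u^2\ge2n$.

For the second, take $b=\lfloor\sqrt{nH}\rfloor+1$. If $b\ge n$, the bound is negative, so assume $b<n$ and let $a=n-b$. Define $y(t)=t(t+b)/(2b)$, so that $y(t)-y(t-b)=t$. Set $p(s_t)=-y(t)$ and $\lambda=y(n)$.

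Inequality (1) holds for first choices. It also holds for harmful schools, where its left side is nonnegative. In the remaining case, $i$ belongs to the cohort of some $s_t$ with $t>b$, and $s=s_e$ with $e\le t$ lies outside his head. Then

$$
\mathrm{rk}_i(s_e)+p(s_e)\ge e-y(e)=-y(e-b)\ge-y(t-b)=p(f_i).
$$

The last inequality holds because $y$ is nonpositive on $[-b,0]$, and nonnegative and increasing on $[0,\infty)$.

By Lemma 2, a matching that harms at most $H$ students has total rank at least

$$
\sum_{t=b+1}^nt-y(n)H\ \ge\ (n+b)\Big(\frac{n-b}2-\frac{nH}{2b}\Big).
$$

The claim follows from $C^*\le n+b$ and $\sqrt{nH}<b\le\sqrt{nH}+1$. ∎

To compare the bounds, write

$$
B=\frac{(\sqrt n-\sqrt H)^2}2=\frac{u^2}{2(\sqrt n+\sqrt H)^2}.
$$

If $(1+\sqrt{H/n})^2\ge2$, the first lower bound is at least $B/2$. Otherwise the second is at least $(B-1)/2$. Hence $(B-1)/2\le U(n,H)\le B+3$ for all $H$.

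The bounds agree asymptotically in two regimes. If $H=o(n)$, then $U(n,H)\sim n/2$, so harming a vanishing fraction of the students achieves nothing to first order. If $\sqrt n\ll u\ll n$, then $U(n,H)\sim u^2/(8n)$. In general $U(n,H)=\Theta(1+u^2/n)$, which is bounded if and only if $u=O(\sqrt n)$.

### 4.4 Marginalized Students and Segregation

As in OZAZ, suppose that each student is *advantaged* or *marginalized*, and that every school gives all advantaged students priority over all marginalized ones. They prove that a mechanism harming nobody preserves each school's composition. Their stability argument also gives the exact cost of changing it. Let $y_s^0$ be the number of advantaged students at $s$ under DA.

**Proposition 2.** *Suppose $m=\sum_sq_s$. Let $(y_s)$ be integers with $0\le y_s\le q_s$ and $\sum_sy_s=\sum_sy_s^0$. Among matchings with $y_s$ advantaged students at each school $s$, the least number of harmed advantaged students is*

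$$
D=\sum_s\max\{y_s-y_s^0,\,0\}.
$$

*Proof.* If $y_s>y_s^0$, then DA does not fill $s$ with advantaged students. By stability, no advantaged student desires $s$ under DA. Every advantaged newcomer to $s$ is therefore harmed, and there are at least $y_s-y_s^0$ of them.

Conversely, choose $y_s-y_s^0$ marginalized students at each school where this number is positive, and $y_s^0-y_s$ advantaged students at each other school. Exchanging the seats of the two groups gives the required composition and moves exactly $D$ advantaged students. ∎

## 5. Conclusion

The limits on ranks identified by OZAZ extend well beyond Pareto improvements. With unrestricted quotas, a promise to protect any strict majority forces the same worst-case Rawlsian inequality as a promise to protect everyone. Even with unit quotas, a promise to protect any fixed positive fraction forces rank-inefficiency linear in the number of schools.

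These are worst-case statements, and they do not say how many losers a reform needs in a typical district. One constant also remains open. With unit quotas and a fixed harmed fraction strictly between zero and one, we determine the leading coefficient of rank-inefficiency only within a factor of two.

## References

Abdulkadiroğlu, A. and T. Sönmez (2003), "School choice: A mechanism design approach." *American Economic Review*, 93, 729–747.

Afacan, M. O. and U. Dur (2024), "Rawlsian matching." *Mathematical Social Sciences*, 129, 101–106.

Alva, S. and V. Manjunath (2019), "Stable-dominating rules." Working paper, University of Ottawa.

Berger, A., V. Bonifaci, F. Grandoni and G. Schäfer (2011), "Budgeted matching and budgeted matroid intersection via the gasoline puzzle." *Mathematical Programming*, 128, 355–372.

Doğan, B. and L. Ehlers (2021), "Minimally unstable Pareto improvements over deferred acceptance." *Theoretical Economics*, 16, 1249–1279.

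Ekici, Ö. and M. B. Yenmez (2026), "Minimally rational reallocation of objects." arXiv:2609.28174.

Featherstone, C. (2020), "Rank efficiency: Modeling a common policymaker objective." Working paper, University of Pennsylvania.

Gale, D. and L. S. Shapley (1962), "College admissions and the stability of marriage." *American Mathematical Monthly*, 69, 9–15.

Galichon, A., O. Ghelfi and M. Henry (2023), "Stable and extremely unequal." *Economics Letters*, 226, 111101.

Kesten, O. (2010), "School choice with consent." *Quarterly Journal of Economics*, 125, 1297–1348.

Knipe, T. and J. Ortega (2025), "Improvable students in school choice." arXiv:2504.12871.

Ortega, J. and T. Klein (2023), "The cost of strategy-proofness in school choice." *Games and Economic Behavior*, 141, 515–528.

Ortega, J., G. Ziegler, R. P. Arribillaga and G. Zhao (2025), "What Pareto-efficiency adjustments cannot fix." arXiv:2506.11660. Revised as Berlin School of Economics Discussion Paper 89, January 2026.

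Shapley, L. S. and M. Shubik (1971), "The assignment game I: The core." *International Journal of Game Theory*, 1, 111–130.

Tang, Q. and J. Yu (2014), "A new perspective on Kesten's school choice with consent idea." *Journal of Economic Theory*, 154, 543–561.
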